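\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ES}{\mathrm{ES}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Deviations for monotone risk measures]{Finite-sample large and moderate deviations for importance sampling estimators of monotone risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error probabilities for importance sampling estimators of risk measures are usually derived by passing a limit theorem through a smooth functional. This paper shows that monotonicity can replace smoothness. Suppose that a sample has weight zero with probability at least $\kappa$, and that the non-zero weights have a positive and a negative moment of some order, bounded by $K$. For every monotone risk measure and every sample size $n$, the probability of a given underestimation is $\exp\{-(1\pm\eps)nI\pm C\log(nK)\}$, provided that the least relative entropy $I$ which produces the error is at most $\kappa/8$. The constant $C$ depends only on $\eps$, $\kappa$ and the order of the moments, and the logarithmic term has optimal order. The same upper bound holds for overestimation. There, matching bounds hold in the same range of exponents, for $n\ge C\log(nK)$, once a logarithmic number of extreme samples are treated separately. Consequences include moderate deviations that are uniform in the risk measure and the sampling distribution, and a formula for the required sample size.
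\end{abstract}

\maketitle

\section{Introduction}
A user of importance sampling needs to know how many samples a given change of measure requires. For an expectation the traditional answer is read off from the variance. A risk measure is a non-linear functional of the loss distribution, and its estimator may be biased, non-Gaussian, or slower than $n^{-1/2}$. Hult and Nyquist \cite{HN} proposed to use the large deviation rate $I$ of the error instead, and argued that about $I^{-1}\log(1/\delta)$ samples give error probability $\delta$. Nyquist \cite{Ny} took up the moderate deviation scale, where the error is small. Assuming that the weights have all exponential moments, he treated quantiles by the delta method of \cite{GZ}, and Expected Shortfall by a further approximation.

This approach requires a separate smoothness argument for each risk measure. It also yields limit theorems in which the algorithm and the risk measure are fixed, whereas importance sampling is designed for problems where they vary with the rarity of the loss. Such theorems do not say when the sample size formula becomes valid.

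The present paper uses only the axiom that a heavier tail carries more risk. There are two assumptions on the algorithm: a sample misses the region of importance with probability at least $\kappa$, and the non-zero weights have moments of orders $\pm\gamma$, for some $\gamma>0$, bounded by $K$. Infinite variance is allowed, and nothing is assumed about the loss. Theorem \ref{thm:upper} shows that the weighted empirical tail $T_n$ satisfies
\[
\Prob(T_n\in A)\le (nK)^C e^{-(1-\eps)n\min\{I(A),\kappa/4\}}
\]
for every $n$ and every increasing or decreasing set $A$. Here $I(A)$ is the Sanov rate of $A$ itself, with no closure or enlargement. For decreasing sets with $I(A)\le\kappa/8$, which describe underestimation, Theorem \ref{thm:dec} gives the matching lower bound. Overestimation may be caused by a single large sample, which $I(A)$ does not price correctly. Theorem \ref{thm:inc} gives two-sided bounds, in the same range and for $n\ge C\log(nK)$, with an exponent that accounts for such samples.

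Within this range, the theorems determine the logarithmic asymptotics of both error probabilities, for all monotone risk measures, at every speed much larger than $\log(nK)$. They also prove the sample size formula of \cite{HN} for underestimation, with a uniform error term. At speeds of order $\log(nK)$ or less they say nothing, and Proposition \ref{prop:sharp} shows that this threshold cannot be lowered for general monotone sets. In particular, the quantile result of \cite{Ny} is not superseded at those speeds.

For standard Monte Carlo, large deviations of continuous functionals and of risk measures are studied in \cite{GOR,We}, moderate deviations of Expected Shortfall in \cite{GW}, and finite-sample rates for convex risk measures in \cite{BT}. For importance sampling there are central limit theorems \cite{HS}, concentration bounds for Lipschitz risk measures under bounded weights \cite{Hu}, and sample size results for expectations \cite{BS,CDi}. These finite-sample bounds do not identify the exponent for a non-linear functional. The closest non-asymptotic form of Sanov's theorem is Csisz\'ar's upper bound for convex sets \cite{Cs}, but the set on which Expected Shortfall is underestimated is not convex. The idea that a small set of gradients makes an entropy formula accurate underlies the non-linear large deviations of \cite{CDe}. Our logarithm is the one found by Groeneboom and Pyke \cite{GP} in likelihood ratio statistics built from the concave majorant of an empirical distribution function. Their analysis rests on exchangeable increments, which the weights destroy. Our main tool is instead a maximal inequality for monotone exponential tilts of arbitrary independent variables, Lemma \ref{lem:max}.

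Section \ref{sec:prel} fixes notation and assumptions. Section \ref{sec:proc} contains the results for the weighted empirical process, and Section \ref{sec:risk} applies them to risk measures. Auxiliary results are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
For a finite measure $\Gamma$, write $|\Gamma|$ for its mass and $\Gamma(\varphi)$ for the integral of $\varphi$. Let $h(q)=q\log q-q+1$ and
\[
\re(\Gamma\mid\Lambda)=\int h(d\Gamma/d\Lambda)\,d\Lambda,
\]
with the value $\infty$ unless $\Gamma\ll\Lambda$. This is convex in $\Gamma$, does not increase under measurable maps, and is the relative entropy for probability measures. In general it is the relative entropy between the laws of the Poisson processes with intensities $\Gamma$ and $\Lambda$. Hence an event with probability at least $1-\eps$ under the first law has probability at least
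\begin{equation}\label{eq:change}
\exp\{-(\re(\Gamma\mid\Lambda)+\log2)/(1-\eps)\}
\end{equation}
under the second. Throughout, $\eps\in(0,1/2)$. We will use the inequality
\begin{equation}\label{eq:h}
h(q(1+\varphi))\le(1+2\eps)h(q)+2q\varphi^2/\eps,\qquad q\ge0,\quad -1\le\varphi\le\eps .
\end{equation}
To see it for $q>0$, put $l=\log q$. The left side equals $h(q)+qh(1+\varphi)+q\varphi l$, and $h(1+\varphi)\le\varphi^2$. If $l\le2$, then $ql^2\le4h(q)$ and $\varphi l\le\eps l^2/2+\varphi^2/(2\eps)$. If $l>2$, then $ql\le2h(q)$.

\subsection{Weighted empirical processes}
An \emph{algorithm} is the law $P$ of a pair $(X,W)\in\R\times[0,\infty)$. In importance sampling a scenario is drawn from $\nu$ instead of $\mu$, $X$ is its loss, and $W$ is $d\mu/d\nu$ times the indicator of a region of importance $\{X>a\}$. The weight need not be a function of $X$. For a finite measure $\Gamma$ and independent samples $(X_i,W_i)$ from $P$, put
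\[
T_\Gamma(t)=\int w1\{x>t\}\,\Gamma(dx,dw),\qquad T_n(t)=\frac1n\sum_{i=1}^nW_i1\{X_i>t\}.
\]
Then $T=T_P$ is the true tail of the loss on $[a,\infty)$, and $T_n$ is its estimator.

Let $\calT$ be the set of non-increasing right-continuous functions $\R\to[0,\infty]$, with the pointwise order and the $\sigma$-algebra generated by evaluations. A measurable $A\subset\calT$ is \emph{increasing} if $G\in A$ and $G'\ge G$ imply $G'\in A$. \emph{Decreasing} sets are defined likewise, and both kinds are called \emph{monotone}. Put
\[
I(A)=\inf\{\re(Q\mid P)\colon Q\text{ a probability measure},\ T_Q\in A\}.
\]
We assume that, for some $\kappa,\gamma,b>0$ and $K\ge3$,
\begin{gather}
\Prob(W=0)\ge\kappa,\tag{A1}\label{A1}\\
\E\bigl[(W/b)^\gamma+(b/W)^\gamma;\,W>0\bigr]\le K.\tag{A2}\label{A2}
\end{gather}
We write $D=\log(nK)$. Unless stated otherwise, $C$ denotes a constant that depends only on $\eps,\kappa,\gamma$ and may change between occurrences.

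If $b=\E W$ and $\gamma\le1$, the positive moment in \eqref{A2} is at most $1$. For a standard Gaussian loss sampled with mean $a>0$, the assumptions hold with $\kappa=1/2$, $\gamma=1$, $b=e^{-a^2/2}$ and $K=2+e^{a^2/2}$. Any importance sampler can be modified to satisfy them. For \eqref{A1}, discard each sample with probability $\kappa$ and divide the other weights by $1-\kappa$. For \eqref{A2}, set the weights below $\eta\,\E W$ to zero, where $\eta<1$. This changes $T$ and $T_n$ by at most $\eta\,\E W$ and gives $K=2+1/\eta$ with $\gamma=1$. From now on the weights are measured in units of $b$, so $b=1$.

We may write $X$ as a non-increasing function of a uniform variable $U$ on $[0,1]$, called \emph{time}. In the proofs $P$ is regarded as the law of $(U,W)$. This does not affect the entropy problems, since densities can be lifted and projection does not increase $\re$. Put
\[
m_\Gamma(u)=\int_{[0,u]\times[0,\infty)}w\,d\Gamma .
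\]
Then $T_\Gamma(t)=m_\Gamma(\Prob(X>t))$ for all rational $t$, both for $\Gamma\ll P$ and, almost surely, for point measures drawn from $P$. By right-continuity it suffices to compare tails at rational $t$.

\subsection{Extreme samples}\label{sec:ext}
A point $(x,w)$ with $2^j\le w<2^{j+1}$ has \emph{class} $j$. It is \emph{extreme} if
\[
n\Prob(X\ge x,\ 2^j\le W<2^{j+1})<1,
\]
and \emph{ordinary} otherwise. Points of weight zero are neither. If class $j$ contains ordinary points, then by left-continuity they are the points of the class with $x\le x_j$, for some finite $x_j$.

The extreme points of each class have probability at most $1/n$. By \eqref{A2}, class $j$ has probability at most $K2^{-\gamma(|j|-1)}$. Therefore, if $p_e$ is the probability that a sample is extreme,
\begin{equation}\label{eq:ext}
np_e\le CD,\qquad\text{and every ordinary point has class }|j|\le CD.
\end{equation}
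Let $P^o$ be the algorithm obtained by setting the weights of extreme points to zero, and let $I^o$ be its rate. It depends on $n$ and satisfies \eqref{A1}--\eqref{A2} with the same constants. Let $\Pi^e$ be a Poisson process whose intensity is $nP$ restricted to the extreme points, and let $\Xi=T_{\Pi^e}/n$. For increasing $A$, define
\begin{equation}\label{eq:J}
J_n(A)=-\log\E\exp\{-nI^o(A-\Xi)\},\qquad A-\Xi=\{G\colon G+\Xi\in A\}.
\end{equation}
The integrand is universally measurable, since the strict sublevel sets of $G\mapsto I^o(A-G)$ are projections of Borel sets. Clearly $J_n(A)\le nI^o(A)$, and $J_n(A)=nI(A)$ if $p_e=0$.

\section{Large and moderate deviations for weighted empirical processes}\label{sec:proc}
The first result places the entire weighted empirical tail between the tails of two measures of small relative entropy.

\begin{theorem}\label{thm:upper}
Assume \eqref{A1}--\eqref{A2}. Let $n\ge1$ and $0\le x\le\kappa n/4$. Outside an event of probability at most $e^{-(1-\eps)x+CD}$, there are probability measures $Q^-,Q^+$ such that
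\[
T_{Q^-}\le T_n\le T_{Q^+},\qquad n\re(Q^\pm\mid P)\le x .
\]
Consequently, for every monotone $A$,
\begin{equation}\label{eq:upper}
\log\Prob(T_n\in A)\le-(1-\eps)n\min\{I(A),\kappa/4\}+CD.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:dec}
Assume \eqref{A1}--\eqref{A2}. For every $n\ge1$ and every decreasing $A$ with $I(A)\le\kappa/8$,
\[
\bigl|\log\Prob(T_n\in A)+nI(A)\bigr|\le\eps nI(A)+CD.
\]
\end{theorem}

\begin{theorem}\label{thm:inc}
Assume \eqref{A1}--\eqref{A2}. For every $n\ge CD$ and every increasing $A$ with $J_n(A)\le\kappa n/8$,
\[
\bigl|\log\Prob(T_n\in A)+J_n(A)\bigr|\le\eps J_n(A)+CD.
\]
\end{theorem}

Both terms of $D=\log n+\log K$ are needed, and \eqref{A1} cannot simply be dropped.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ for which the following hold, with $\kappa=1/2$ and $\gamma=1$ in (i) and (ii).
\begin{itemize}
\item[(i)] For $n\ge4$ there are an algorithm with $K=3$ and a decreasing $A$ such that $\Prob(T_n\in A)\ge c$ and $nI(A)\ge c\log n$. For each integer $1\le M\le n/2$ the same holds with $K=2^{M+1}$ and $nI(A)\ge cM$.
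\item[(ii)] There are an algorithm with $K=3$ and a decreasing $A$ such that $I(A)=0$ and $\Prob(T_n\in A)\le n^{-1/2}$ for all $n$.
\item[(iii)] Let $X$ be uniform on $[0,1]$ and $W=w(X)$, with $w$ positive, continuous and strictly decreasing on $[0,1]$. Almost surely, no probability measure $Q$ with $\re(Q\mid P)<\infty$ satisfies $T_Q\ge T_n$ or $T_Q\le T_n$.
\end{itemize}
\end{proposition}

The theorems are deduced from two lemmas on a Poisson process $\Pi$ on $[0,1]\times(0,\infty)$, whose intensity $\Lambda$ is finite and has an atomless time marginal. The first bounds the entropy needed to dominate the path $m_\Pi$ by a mean path. The second shows that the process can be kept on one side of a mean path, up to a few jumps, at little more than the entropy cost. The samples of weight zero are then used to pass to a fixed sample size. In both lemmas $\sigma\in\{-1,1\}$.

\begin{lemma}\label{lem:env}
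Suppose that $\int(w^\gamma+w^{-\gamma})\,d\Lambda\le K_0$, where $K_0\ge3$, and let
\[
V=\inf\{\re(\Gamma\mid\Lambda)\colon\sigma(m_\Gamma-m_\Pi)\ge0\text{ on }[0,1]\}.
\]
Then $V$ is almost surely bounded by a measurable function $\bar V$ of $\Pi$ with $\E e^{(1-\eps)\bar V}\le K_0^C$. Here $C$ depends only on $\eps$ and $\gamma$.
\end{lemma}

\begin{lemma}\label{lem:track}
Suppose that $\Lambda$ is carried by weights in $[w_0,w_0R]$. Let $\Gamma\ll\Lambda$ with $|\Gamma|\le n$, and put $\ell=\log(3nR)$. Let $B_\Gamma(u)$ be the $\Gamma$-essential supremum of the weights at times in $[0,u]$, or zero if $\Gamma$ has no mass there. There is $C_1=C_1(\eps)$ such that, with probability at least $\exp\{-(1+\eps)\re(\Gamma\mid\Lambda)-C_1\ell\}$,
\[
\sigma(m_\Pi-m_\Gamma)\ge-C_1B_\Gamma\ \text{ on }[0,1]\qquad\text{and}\qquad\bigl||\Pi|-|\Gamma|\bigr|\le C_1\sqrt{n\ell}.
\]
\end{lemma}

The lemmas and Proposition \ref{prop:sharp} are proved in Section \ref{sec:aux}. Since $\eps$ is arbitrary, it suffices throughout to obtain each estimate with $\eps$ replaced by a multiple of $\eps$ that depends only on $\kappa$.

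\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\sigma$ and $0<x\le\kappa n/4$. Put $y=x/n$, $\zeta_0=2\sqrt{y/\kappa}\le1$ and $k(\zeta)=e^\zeta-1-\zeta$. Take a grid of at most $2n+1$ points in $[-\zeta_0,\zeta_0]$ that contains the endpoints and has spacing at most $1/n$. For $\zeta$ in the grid, let $V_\zeta$ be the infimum in Lemma \ref{lem:env}, where $\Lambda$ is $ne^\zeta P$ restricted to $\{w>0\}$ and $\Pi$ consists of the samples of positive weight.

By Stirling's formula, a Poisson process with intensity $ne^\zeta P$ has exactly $n$ points with probability at least $e^{-nk(\zeta)}/(e\sqrt n)$. Given this, it is distributed as the sample. Also $nk(\zeta)\le n\zeta_0^2=4x/\kappa$. By Lemma \ref{lem:env} and Markov's inequality, $V_\zeta<x+nk(\zeta)$ at all grid points, outside an event of probability at most
\[
(2n+1)e\sqrt n\,(enK)^C\exp\{-(1-\eps)x+4\eps x/\kappa\}.
\]

Outside this event, choose a feasible $\Gamma_\zeta$ with entropy less than $x+nk(\zeta)$ and put $Q_\zeta=\Gamma_\zeta/n+e^\zeta P|_{\{w=0\}}$. Then $\sigma(T_{Q_\zeta}-T_n)\ge0$ and $\re(Q_\zeta\mid e^\zeta P)<y+k(\zeta)$. The identity $\re(Q\mid e^\zeta P)=\re(Q\mid P)-\zeta|Q|+e^\zeta-1$ gives
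\begin{equation}\label{eq:zeta}
\re(Q_\zeta\mid P)<y+\zeta(|Q_\zeta|-1).
\end{equation}
By \eqref{A1}, the left side is at least $\kappa h(e^\zeta)\ge\kappa\zeta^2/4$, which equals $y$ at $\zeta=\pm\zeta_0$. Hence $|Q_{-\zeta_0}|<1<|Q_{\zeta_0}|$, and there are neighbouring grid points $\zeta<\zeta'$ with $|Q_\zeta|\le1\le|Q_{\zeta'}|$. Choose $\theta\in[0,1]$ so that $Q=\theta Q_\zeta+(1-\theta)Q_{\zeta'}$ has mass one. Then $\sigma(T_Q-T_n)\ge0$, and convexity and \eqref{eq:zeta} give
\[
\re(Q\mid P)\le y+(\zeta'-\zeta)\theta(1-|Q_\zeta|)\le(x+1)/n .
\]
Apply this to both signs with $x-1$ in place of $x$; the claim is trivial for $x\le1$. Finally, if $x<nI(A)$, the existence of $Q^\pm$ excludes $T_n\in A$. This gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Only the lower bound remains. Since $A$ is non-empty, it contains $0$, so $\Prob(T_n\in A)\ge\kappa^n$. We may therefore assume that $n/D$ exceeds a large constant.

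We first prepare estimates that will also serve for Theorem \ref{thm:inc}. Let $p_0=\Prob(W=0)$ and $\bar p=p_0+p_e$, and let $\Lambda$ be $nP$ restricted to the ordinary points. Let $\Pi^o$ be a Poisson process with intensity $\Lambda$ and $N_0$ a Poisson variable with mean $np_0$, with $\Pi^o,\Pi^e,N_0$ independent. Conditioning on the total count gives
\begin{equation}\label{eq:E}
\Prob(T_n\in A)\ge\Prob(\mathcal E),\qquad\mathcal E=\{T_{\Pi^o+\Pi^e}/n\in A,\ |\Pi^o|+|\Pi^e|+N_0=n\}.
\end{equation}
Given a probability measure $Q$ with $\re(Q\mid P^o)\le\kappa/4$, let $\Gamma$ be $nQ$ restricted to $\{w>0\}$ and let $q_0=1-|\Gamma|/n$. By Jensen's inequality,
\begin{equation}\label{eq:split}
\re(\Gamma\mid\Lambda)+n\bar p\,h(q_0/\bar p)\le n\re(Q\mid P^o).
\end{equation}
Since $h(1/3)>1/4$, it follows that $q_0\ge\kappa/3$. If an integer $k\le n$ satisfies $|k-nq_0|\le\Delta\le\eps\kappa n/3$, then
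\begin{equation}\label{eq:zero}
\log\Prob(N_0=k)\ge-(1+2\eps)n\bar p\,h(q_0/\bar p)-\frac{6\Delta^2}{\eps\kappa n}-CD.
\end{equation}
Indeed, a Poisson variable with mean $n\bar p$ equals $k$ with probability at least $\exp\{-n\bar p\,h(k/(n\bar p))\}/(e\sqrt n)$. Lowering the mean to $np_0$ multiplies this probability by at least $(p_0/\bar p)^n\ge e^{-np_e/\kappa}$. Now use \eqref{eq:ext}, and \eqref{eq:h} with $1+\varphi=k/(nq_0)$.

Setting extreme weights to zero lowers the tail of a measure and does not increase relative entropy. Thus $I^o(A)\le I(A)$ for decreasing $A$, and we can choose $Q$ with $T_Q\in A$ and $n\re(Q\mid P^o)\le nI(A)+1\le\kappa n/4$.

In each class, remove from $\Gamma$ its earliest part of mass $2C_1$, or all of it if less is available. Call the remainder $\Gamma'$. By \eqref{eq:ext}, $|\Gamma|-|\Gamma'|\le CD$, and \eqref{eq:h} with $\varphi\in\{-1,0\}$ gives
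\[
\re(\Gamma'\mid\Lambda)\le(1+2\eps)\re(\Gamma\mid\Lambda)+CD .
\]
If $j$ is the largest class charged by $\Gamma'$ up to time $u$, then $B_{\Gamma'}(u)\le2^{j+1}$, and mass $2C_1$ of class $j$ has been removed by that time. Hence $m_{\Gamma'}+C_1B_{\Gamma'}\le m_\Gamma$.

Apply Lemma \ref{lem:track} to $\Gamma'$ with $\sigma=-1$, noting that $\ell\le CD$ by \eqref{eq:ext}. On the resulting event, $T_{\Pi^o}/n\le T_Q$ and $||\Pi^o|-|\Gamma||\le C\sqrt{nD}$. Require also that $\Pi^e=0$, which has probability $e^{-np_e}\ge e^{-CD}$, and that $N_0=n-|\Pi^o|$. Then $\mathcal E$ occurs. By \eqref{eq:zero} with $\Delta=C\sqrt{nD}$ and \eqref{eq:split},
\[
\log\Prob(\mathcal E)\ge-(1+\eps)(1+2\eps)n\re(Q\mid P^o)-CD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inc}]
Write $J=J_n(A)$ and $Y=nI^o(A-\Xi)$, so that $\E e^{-Y}=e^{-J}$.

\emph{Upper bound.} Let $T_n^o$ be the contribution of the ordinary samples to $T_n$. Given those samples, the number of extreme ones is binomial, and equals $k$ with probability at most $(np_e/\kappa)^k/k!$. Given their number, they are independent with the law $P$ conditioned on being extreme. Their conditional law therefore has density at most $e^{np_e}\kappa^{-|\Pi^e|}$ with respect to the law of $\Pi^e$. By H\"older's inequality and \eqref{eq:ext},
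\[
\Prob(T_n\in A)\le e^{CD}\,\Prob(T_n^o+\Xi\in A)^{1-\eps},
\]
where $\Xi$ is independent of $T_n^o$. Apply \eqref{eq:upper} to $P^o$ and $A-\Xi$, and then Jensen's inequality:
\[
\Prob(T_n^o+\Xi\in A)\le e^{CD}\bigl(\E e^{-(1-\eps)Y}+e^{-(1-\eps)\kappa n/4}\bigr)\le2e^{CD}e^{-(1-\eps)J}.
\]

\emph{Lower bound.} For each class $j$ that contains ordinary points, choose a set $F_j$ of points of class $j$ with $x\ge x_j$ and $nP(F_j)=1$. This is possible because time is atomless. Let $F=\bigcup_jF_j$, and let $\Pi'$ be a further independent Poisson process with intensity $nP|_F$. Define $\mathcal E'$ as in \eqref{eq:E}, with $\Pi^o+\Pi'$ in place of $\Pi^o$. Adding $\Pi'$ changes the law of $\Pi=\Pi^o+\Pi^e$ by the density $2^{\Pi(F)}e^{-nP(F)}$, and $nP(F)\le CD$. By H\"older's inequality,
\begin{equation}\label{eq:sprinkle}
\Prob(\mathcal E')\le e^{CD}\Prob(\mathcal E)^{1-\eps}.
\end{equation}

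Since $\E e^{|\Pi^e|/\eps}\le e^{CD}$, we have $\Prob(|\Pi^e|>\eps J+CD)\le e^{-J-2}$ for a suitable $C$. The event $\mathcal G=\{Y\le J+2,\ |\Pi^e|\le\eps J+CD\}$ therefore satisfies
\begin{equation}\label{eq:G}
\E[e^{-Y};\mathcal G]\ge e^{-J}-2e^{-J-2}\ge e^{-J}/2 .
\end{equation}
Fix $\Pi^e$ in $\mathcal G$. Choose $Q$ with $T_Q+\Xi\in A$ and $n\re(Q\mid P^o)\le Y+1\le\kappa n/4$, and define $\Gamma$ and $q_0$ as above. Require the event of Lemma \ref{lem:track} for $\Pi^o$, $\Gamma$ and $\sigma=1$. Require also that $\Pi'$ has exactly $\lceil2C_1\rceil$ points in each $F_j$, which has probability at least $e^{-CD}$.

If $j$ is the largest class charged by $\Gamma$ on $\{x>t\}$, then $x_j>t$. The points in $F_j$ thus add at least $C_12^{j+1}$ to the tail at $t$, which covers the deficit allowed in Lemma \ref{lem:track}. Hence $T_{\Pi^o+\Pi'}/n\ge T_Q$, and $\mathcal E'$ occurs if $N_0$ completes the count to $n$. We can apply \eqref{eq:zero} with $\Delta=\eps J+C\sqrt{nD}$, since $J\le\kappa n/8$ and $n/D$ is large. Then $6\Delta^2/(\eps\kappa n)\le2\eps J+CD$. With \eqref{eq:split} this gives, on $\mathcal G$,
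\[
\log\Prob(\mathcal E'\mid\Pi^e)\ge-(1+2\eps)(Y+1)-2\eps J-CD\ge-Y-4\eps J-CD .
\]
Integrate over $\mathcal G$ and use \eqref{eq:G}, \eqref{eq:sprinkle} and \eqref{eq:E}.
\end{proof}

\section{Deviations for importance sampling estimators of risk measures}\label{sec:risk}
A \emph{monotone risk measure} is a measurable non-decreasing map $\rho\colon\calT\to[-\infty,\infty]$. Its estimator is $\rho(T_n)$. Examples are Value-at-Risk, $\inf\{t\ge a\colon G(t)\le p\}$, and the distortion risk measures
\[
\rho_g(G)=a+\int_a^\infty g(G(t)\wedge1)\,dt,
\]
for non-decreasing $g\colon[0,1]\to[0,1]$. Expected Shortfall $\ES_p$ is the case $g(u)=\min\{u/p,1\}$. Penalized suprema of countably many such functionals are also monotone. In these examples $\rho(T)$ is the risk of $\max\{X,a\}$ under $\mu$, which is the risk of $X$ when only quantiles above $a$ matter.

Underestimation and overestimation are monotone events. Put
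\[
I^-(z)=I(\{\rho\le z\}),\qquad I^+(z)=I(\{\rho>z\}),\qquad J_n^+(z)=J_n(\{\rho>z\}).
\]

\begin{theorem}\label{thm:risk}
Assume \eqref{A1}--\eqref{A2} with fixed $\kappa$ and $\gamma$, and let $n\to\infty$. In (a) and (b), the algorithm, the constant $K$, the monotone risk measure $\rho$ and the level $z$ may all depend on $n$.
\begin{itemize}
\item[(a)] If $I^-(z)\le\kappa/8$ and $nI^-(z)/\log(nK)\to\infty$, then
\[
\log\Prob(\rho(T_n)\le z)\sim-nI^-(z).
\]
\item[(b)] If $J_n^+(z)\le\kappa n/8$ and $J_n^+(z)/\log(nK)\to\infty$, then
\[
\log\Prob(\rho(T_n)>z)\sim-J_n^+(z).
\]
\item[(c)] Let $P$, $\rho$ and $z$ be fixed, with $I^+(z)<\kappa/8$, and suppose that $\rho(G_k)\uparrow\rho(G)$ whenever $G_k\uparrow G$. Then $n^{-1}\log\Prob(\rho(T_n)>z)\to-I^+(z)$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Theorems \ref{thm:dec} and \ref{thm:inc}; the hypotheses of (b) force $n/D\to\infty$. The upper bound in (c) is \eqref{eq:upper}. For the lower bound, take any $Q$ with $\rho(T_Q)>z$ and $\re(Q\mid P)<\kappa/8$. The sets of extreme points decrease to a $P$-null set as $n\to\infty$. If $Q^o$ is obtained from $Q$ by setting extreme weights to zero, then $T_{Q^o}\uparrow T_Q$. Thus $J_n^+(z)\le n\re(Q\mid P)$ for large $n$, and Theorem \ref{thm:inc} applies.
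\end{proof}

The next result makes the sample size formula of \cite{HN} precise.

\begin{corollary}\label{cor:size}
Assume \eqref{A1}--\eqref{A2}, let $\rho$ be a monotone risk measure, and suppose that $I=I^-(z)\in(0,\kappa/8]$. For $\delta\in(0,1)$, let $N(\delta)$ be the least $N\ge1$ such that $\Prob(\rho(T_n)\le z)\le\delta$ for all $n\ge N$. Then
\[
\Bigl|N(\delta)-\frac{\log(1/\delta)}{I}\Bigr|\le\frac{\eps\log(1/\delta)+C\log(K/I)}{I}.
\]
The upper bound on $N(\delta)$ also holds for the event $\{\rho(T_n)>z\}$, with $I=\min\{I^+(z),\kappa/4\}$, if this is positive.
\end{corollary}

\begin{proof}
Write $D=\log(nI)+\log(K/I)$. Since $C\log(nI)\le\eps nI+C'$, Theorem \ref{thm:dec} gives
\[
\bigl|\log\Prob(\rho(T_n)\le z)+nI\bigr|\le2\eps nI+C\log(K/I)
\]
for every $n$. Solve the two inequalities for $n$. For overestimation use \eqref{eq:upper}.
\end{proof}

It remains to compute $I^-$, which is a deterministic problem. We give two examples. The first recovers the rate in \cite{Ny} for the lower tail of Expected Shortfall, at speeds above $\log n$, without a density or exponential moments.

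\begin{corollary}\label{cor:ES}
Fix an algorithm satisfying \eqref{A1}--\eqref{A2} and put $Y_t=W(X-t)_+/p$. Suppose that $\E Y_a^2<\infty$, that $t+\E Y_t$ has a unique minimizer $t_*$ on $[a,\infty)$, and that $\sigma_p^2=\Var Y_{t_*}>0$. If $\eta_n\downarrow0$ and $n\eta_n^2/\log n\to\infty$, then
\[
\log\Prob\bigl(\ES_p(T_n)\le\ES_p(T)-\eta_n\bigr)\sim-\frac{n\eta_n^2}{2\sigma_p^2}.
\]
\end{corollary}

\begin{proof}
As in \cite{RU}, $\ES_p(T_Q)=\min_{t\ge a}\{t+Q(Y_t)\}$. Put $d(t)=t+\E Y_t-\ES_p(T)$, a non-negative convex function that vanishes only at $t_*$. By the entropy representation of the Cram\'er transform,
\[
I^-(\ES_p(T)-\eta)=\inf_{t\ge a}\,\sup_{\theta\ge0}\bigl\{\theta(\eta+d(t))-\log\E e^{-\theta(Y_t-\E Y_t)}\bigr\}.
\]
Since $0\le Y_t\le Y_a\in L_2$, the logarithm is $\theta^2(\Var Y_t+o(1))/2$ as $\theta\downarrow0$, uniformly in $t$. The choice $t=t_*$ gives the upper bound $(1+o(1))\eta^2/(2\sigma_p^2)$. For the matching lower bound take $\theta=\eta/\sigma_p^2$. Where $d(t)\ge\sqrt\eta$, the expression in braces is at least $\eta^{3/2}/\sigma_p^2-O(\eta^2)$. On the remaining set, $t\to t_*$ and $\Var Y_t\to\sigma_p^2$ uniformly. Now apply Theorem \ref{thm:risk}(a).
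\end{proof}

\begin{remark}
The upper tail need not behave in this way. Under standard Monte Carlo with a Pareto loss of any index $\alpha>2$, one sample of order $n$ produces an error of order one. The probability of overestimation therefore decays at most polynomially. Thus the upper-tail half of Theorem 4.3 in the preprint \cite{Ny} needs a further tail condition at speeds much larger than $\log n$.
\end{remark}

The second example is the proportional hazard premium \cite{Wa} of a Pareto loss, in a range where the linearized estimator has infinite variance. Neither the scale nor the rate is Gaussian.

\begin{corollary}\label{cor:PH}
Let $\mu$ and $\nu$ have tails $t^{-\alpha}$ and $t^{-\alpha/\theta}$ on $[1,\infty)$, where $\theta\ge1$, and let $a>1$. Let $\rho=\rho_g$ with $g(u)=u^\beta$, $0<\beta\le1$, and suppose that $r=\theta(\beta-1/\alpha)\in(0,1/2)$. For measurable $q\colon(0,\infty)\to[0,1]$, put
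\[
\bar q(u)=\theta u^{-\theta}\int_0^uv^{\theta-1}q(v)\,dv,\qquad\Psi(q)=\int_0^\infty(1-\bar q(u)^\beta)u^{r-1}du,
\]
and let $c_*=\inf\{\int_0^\infty h(q(u))\,du\colon\Psi(q)\ge1\}$. Then $0<c_*<\infty$. If $\eta_n\downarrow0$ and $n\eta_n^{1/r}/\log n\to\infty$, then
\[
\log\Prob\bigl(\rho(T_n)\le\rho(T)-\eta_n\bigr)\sim-c_*\,n\,(\alpha\eta_n/\theta)^{1/r}.
\]
\end{corollary}

\begin{proof}
Here $U=X^{-\alpha/\theta}$ and $W=\theta U^{\theta-1}1\{U<u_0\}$, with $u_0=a^{-\alpha/\theta}<1$. Thus \eqref{A1}--\eqref{A2} hold for small $\gamma$.

The choice $q=1_{(M,\infty)}$ with $M$ large shows that $c_*<\infty$. If $H=\int h(q)$, then $(1-q)^2\le2h(q)$ and the Cauchy--Schwarz inequality give
\[
1-\bar q(u)^\beta\le1-\bar q(u)\le\min\{1,\theta\sqrt{2H/u}\}.
\]
Since $r<1/2$, it follows that $\Psi(q)$ is at most a constant times $H^r$. Hence $c_*>0$.

Put $s=(\alpha\eta/\theta)^{1/r}$. By Theorem \ref{thm:risk}(a), it suffices to show that $I^-(\rho(T)-\eta)\sim c_*s$ as $\eta\downarrow0$. If $Q$ has density $q\le1$ on $(0,u_0)$, the substitution $t=u^{-\theta/\alpha}$ gives
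\[
\rho(T)-\rho(T_Q)=\frac\theta\alpha\int_0^{u_0}(1-\bar q(u)^\beta)u^{r-1}du .
\]
Replacing a general density by its minimum with $1$ on $(0,u_0)$, and by $1$ elsewhere, does not increase $\int h(q)$ or the risk. The dilation $q(\cdot/s)$ multiplies $\int h(q)$ by $s$ and $\Psi$ by $s^r$. Hence $I^-(\rho(T)-\eta)\ge c_*s$.

Conversely, dilate a near-minimizer slightly so that $\Psi(q)>1$. For some $M$, the integral defining $\Psi(q)$ exceeds $1$ already on $(0,M)$. Set $q=1$ beyond $M$. For small $s$, use the density $q(u/s)$ on $(0,u_0)$ and a constant density on $(u_0,1)$ that makes the total mass one. The error is at least $\eta$, and the entropy is $s\int h(q)+O(s^2)$.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}
We begin with the maximal inequality. Its right side is the moment generating function of a sum of $d$ standard exponential variables. For $d=1$ it is a form of Doob's inequality, and the function $G$ below is the one familiar from pathwise proofs of that inequality; see \cite{Ac}.

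\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_m$ be independent, with $\psi_i(c)=\log\E e^{c\xi_i}$ finite on $\R$. Let $0=c_0<c_1<\dots<c_d$ and
\[
L=\max\Bigl\{\sum_{i=1}^m\bigl(f_i\xi_i-\psi_i(f_i)\bigr)\colon f_1\ge\dots\ge f_m,\ f_i\in\{c_0,\dots,c_d\}\Bigr\}.
\]
Then $\E e^{sL}\le(1-s)^{-d}$ for $0<s<1$.
\end{lemma}

\begin{proof}
Let $R_j(k)$ be the exponential of the corresponding maximum over the first $k$ variables, with values restricted to $\{c_j,\dots,c_d\}$, and let $R_j(0)=1$. Put $Z_j(k)=e^{c_j\xi_k-\psi_k(c_j)}$ and $\tilde R_j(k)=R_j(k-1)Z_j(k)$. Then
\[
R_d(k)=\tilde R_d(k),\qquad R_j(k)=\max\{\tilde R_j(k),R_{j+1}(k)\}\quad(j<d).
\]
For $x,y>0$ let $G(x,y)=(1-s)y^s+sxy^{s-1}-x^s$. It is non-negative, vanishes for $x=y$, and decreases in $x$ on $(0,y]$. For a positive vector $r=(r_0,\dots,r_d)$, define
\begin{align}
\Phi(r)&=r_0^s+s\sum_{j<d}(1-s)^{-j-1}r_{j+1}r_j^{s-1}\label{eq:Phi1}\\
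&=(1-s)^{-d}r_d^s+\sum_{j<d}(1-s)^{-j-1}G(r_{j+1},r_j).\label{eq:Phi2}
\end{align}
The two expressions agree by telescoping.

At time $k$, for each $j<d$, either $R_j=R_{j+1}$ or $R_j=\tilde R_j\ge R_{j+1}\ge\tilde R_{j+1}$. In both cases $G(R_{j+1},R_j)\le G(\tilde R_{j+1},\tilde R_j)$. By \eqref{eq:Phi2}, $\Phi(R(k))\le\Phi(\tilde R(k))$.

Next, $Z_0(k)=1$ and
\[
\log\E\bigl[Z_{j+1}(k)Z_j(k)^{s-1}\bigr]=\psi_k(c_{j+1}-(1-s)c_j)-\psi_k(c_{j+1})+(1-s)\psi_k(c_j).
\]
This is zero for $j=0$. For $j\ge1$ it is non-positive, because the convex function $\psi_k$ has at least as large a slope over $[c_{j+1}-(1-s)c_j,c_{j+1}]$ as over $[0,c_j]$. By \eqref{eq:Phi1} and independence, $\E\Phi(\tilde R(k))\le\E\Phi(R(k-1))$. Therefore
\[
\E e^{sL}=\E R_0(m)^s\le\E\Phi(R(m))\le\Phi(1,\dots,1)=(1-s)^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:env}]
In Steps 1 and 2 we suppose only that the weights lie in $[1,R]$, and write $\lambda=|\Lambda|$. Almost surely $\Pi$ has no point in the maximal initial time interval of $\Lambda$-mass zero, and we work on this event. For $c\ge0$ put
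\[
F_c(u)=\sigma\int_{[0,u]\times[1,R]}w\,(d\Pi-e^{\sigma cw}d\Lambda),\qquad M_c=\sup_uF_c(u)\ge0 .
\]
For $c<c'$, the difference $F_c-F_{c'}$ is non-negative and non-decreasing in $u$. In particular $M_c$ is non-increasing in $c$. For a non-increasing step function $f\ge0$ of time, with $\{f>c\}=[0,u_c]$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\mathcal L(f):=\Pi(\sigma wf)-\Lambda(e^{\sigma wf}-1)=\int_0^{\max f}F_c(u_c)\,dc .
\end{equation}

\emph{Step 1: $V\le\bar V:=\int_0^\infty M_c\,dc$.} Let $0<y<V$. The set $\mathcal K=\{\Gamma\colon\re(\Gamma\mid\Lambda)\le y\}$ is convex and, by the Dunford--Pettis theorem, weakly compact in $L_1(\Lambda)$. Each constraint $\sigma(m_\Gamma-m_\Pi)(u)\ge0$ is weakly closed. Hence finitely many of them, at times $u_1,\dots,u_k$, are already infeasible in $\mathcal K$.

Separate the compact convex set $\{(\sigma(m_\Gamma-m_\Pi)(u_i))_{i\le k}\colon\Gamma\in\mathcal K\}$ from the positive orthant. This gives $f=\sum_ia_i1_{[0,u_i]}$ with $a_i\ge0$ such that $\varphi=\sigma wf$ satisfies
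\[
\sup_{\Gamma\in\mathcal K}\Gamma(\varphi)<\Pi(\varphi).
\]
The function $\varphi$ is not $\Lambda$-null, since then both sides would vanish. Let $\Gamma_\theta=e^{\theta\varphi}\Lambda$ for $\theta\ge0$. Its entropy is continuous in $\theta$, starts at zero, and reaches $y$. Indeed, for $\sigma=1$ it tends to infinity. For $\sigma=-1$, if it stayed below $y$, then $\Gamma_\theta(\varphi)\to0$ would force $\Pi(\varphi)>0$, although $\varphi\le0$. At a value of $\theta$ where the entropy is $y$,
\[
y=\theta\Gamma_\theta(\varphi)-\Lambda(e^{\theta\varphi}-1)\le\mathcal L(\theta f)\le\bar V,
\]
by \eqref{eq:layer}. This proves the claim.

\emph{Step 2: for every $s\in(0,1)$ there is $C_s$ such that}
\begin{equation}\label{eq:core}
\E e^{s\bar V}\le(3R(1+\lambda))^{C_s}.
\end{equation}
Fix $x\ge0$ and $\tau>1$. Put
\[
c_0=0,\qquad c_j=\frac{\tau^{j-1}}{R(2\lambda+x+1)}\quad(j\ge1),\qquad c^*=x+\log(3R(1+\lambda)).
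\]
Let $d$ be the least integer with $c_{d+1}\ge c^*$. Then $1\le d\le C_\tau\log(3R(1+\lambda)(1+x))$.

Restrict time to a dyadic grid, and let $u_j$ be the smallest maximizer of $F_{c_j}$ on it. Since $F_{c_j}-F_{c_{j+1}}$ is non-decreasing, $u_{j+1}\le u_j$. Thus $f=\sum_{j=1}^d(c_j-c_{j-1})1_{[0,u_j]}$ takes values in $\{c_0,\dots,c_d\}$, and by \eqref{eq:layer},
\[
\mathcal L(f)\ge\sum_{j=1}^d(c_j-c_{j-1})F_{c_j}(u_j).
\]
Apply Lemma \ref{lem:max} to the increments of $\sigma m_\Pi$ over the grid cells, for which $\mathcal L(f)\le L$. Refine the grid and use monotone convergence. Since $c_{j+1}-c_j\le\tau(c_j-c_{j-1})$ and $M_c$ is non-increasing, we obtain
\[
\Prob\Bigl(\int_{c_1}^{c^*}M_c\,dc>x\Bigr)\le(1-s)^{-d}e^{-sx/\tau}.
\]

For small $c$, use $M_c\le R\max\{|\Pi|,\lambda\}$ and $\Prob(|\Pi|>2\lambda+x)\le e^{-x}$. Thus $\int_0^{c_1}M_c\,dc\le1$ except with probability $e^{-x}$.

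For large $c$ and $\sigma=-1$, we have $M_c\le\Lambda(we^{-cw})$, so $\int_{c^*}^\infty M_c\,dc\le\lambda e^{-c^*}\le1$. For $\sigma=1$, the event $M_{c^*}>0$ requires that the number of points up to some time exceeds $e^{c^*}/R$ times its mean. The ratio of a Poisson counting process to its mean is a reverse martingale with mean one. This event therefore has probability at most $Re^{-c^*}\le e^{-x}$, and outside it $M_c=0$ for $c\ge c^*$.

Altogether,
\[
\Prob(\bar V>x+2)\le2e^{-x}+(3R(1+\lambda)(1+x))^{C_{s,\tau}}e^{-sx/\tau}.
\]
Since $s/\tau$ can be taken arbitrarily close to $1$, integration gives \eqref{eq:core}. By scaling, the same result holds for weights in any interval $[w_0,w_0R]$.

\emph{Step 3: general weights.} Let $R_0=K_0^{1/\gamma}$. Divide the weights into the core $[1/R_0,R_0]$, the shells $(R_02^j,R_02^{j+1}]$ for $j\ge0$, and their reciprocals. The restrictions of $\Pi$ to these parts are independent. Feasible measures for the parts can be added, so $V$ is at most the sum of the corresponding infima.

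Put $s=1-\eps$ and $s'=1-\eps/2$. By \eqref{eq:core}, the core contributes a factor at most $K_0^C$ to the exponential moment. A shell of index $j$ has mass $\lambda_j\le2^{-\gamma j}$. If it contains no point of $\Pi$, then $\Gamma=0$ is feasible on it, at cost $\lambda_j$. Otherwise we use the bound from Step 1. By H\"older's inequality and \eqref{eq:core} with $R=2$ and exponent $s'$, the shell contributes a factor at most
\[
e^{\lambda_j}+C\lambda_j^{1-s/s'}.
\]
The product over all shells is bounded in terms of $\eps$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Let $v(u)$ be the integral of $w^2$ under $\Gamma$ up to time $u$. It is continuous. Put $s_j=2^jw_0$, and divide time into block $0$, where $v\le s_0^2$, and blocks $j\ge1$, where $s_{j-1}^2<v\le s_j^2$. Since $v(1)\le nw_0^2R^2$, there are $O(\ell)$ non-empty blocks. Let $\Gamma_j$, $\Lambda_j$ and $\Pi_j$ be the restrictions to block $j$. Then $\Gamma_j(w^2)\le s_j^2$, and $\Gamma_j(w^2)=3s_j^2/4$ except possibly in the first and last blocks.

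Put $L=2/\sqrt\eps$ and $\delta=\eps/(8L)$. Call block $j$ \emph{fine} if it is neither first nor last and $w\le\delta s_j$ holds $\Gamma_j$-almost everywhere. On fine blocks let $\Gamma_j'=(1+8\sigma Lw/s_j)\Gamma_j$, and on the others let $\Gamma_j'=\Gamma_j$. The perturbation $\varphi=8\sigma Lw/s_j$ satisfies $|\varphi|\le\eps$ and $\Gamma_j(\varphi^2)=48L^2$. By \eqref{eq:h} and the Cauchy--Schwarz inequality,
\[
\re(\Gamma_j'\mid\Lambda_j)\le(1+2\eps)\re(\Gamma_j\mid\Lambda_j)+96L^2/\eps,\qquad\bigl||\Gamma_j'|-|\Gamma_j|\bigr|\le7L\sqrt{|\Gamma_j|}.
\]
Moreover, $\sigma(m_{\Gamma_j'}-m_{\Gamma_j})$ is non-negative, and equals $6Ls_j$ at the end of a fine block.

Let $E_j$ be the event that
\[
\sup_u|m_{\Pi_j}(u)-m_{\Gamma_j'}(u)|\le Ls_j,\qquad\bigl||\Pi_j|-|\Gamma_j'|\bigr|\le L\sqrt{|\Gamma_j|},
\]
and that $\Pi_j$ has no point at a time where $B_\Gamma=0$. Under intensity $\Gamma_j'\le2\Gamma_j$, the inequalities of Kolmogorov and Chebyshev show that $E_j$ has probability at least $1-4/L^2=1-\eps$. The blocks are independent. Applying \eqref{eq:change} to each of them gives, under intensity $\Lambda$,
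\[
\log\Prob\Bigl(\bigcap_jE_j\Bigr)\ge-\frac{1+2\eps}{1-\eps}\re(\Gamma\mid\Lambda)-C_\eps\ell .
\]

On this intersection, $||\Pi|-|\Gamma||\le8L\sum_j\sqrt{|\Gamma_j|}\le C_\eps\sqrt{n\ell}$. Now consider $S=\sigma(m_\Pi-m_\Gamma)$. Its increment over any initial part of block $j$ is at least $-Ls_j$, and over a whole fine block at least $5Ls_j$. Let $u$ lie in block $j$. If block $j-1$ is fine, then
\[
S(u)\ge-L\sum_{i\le j-2}s_i+5Ls_{j-1}-Ls_j\ge0 .
\]
In all cases $S(u)\ge-2Ls_j$. If $j\ge2$ and block $j-1$ is not fine, then $B_\Gamma(u)>\delta s_{j-1}$, so $S(u)\ge-(4L/\delta)B_\Gamma(u)$. If $j\le1$, then either $B_\Gamma(u)\ge w_0$ and $S(u)\ge-4LB_\Gamma(u)$, or $B_\Gamma(u)=0=S(u)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $X$ be uniform on $[0,1]$.

(i) In the first example take $W=1\{X>1/2\}$, $M=\lfloor\log_4n\rfloor$ and $t_j=1-4^{j-M-1}$. In the second take $t_j=1-j/n$, with $W=2^j$ on $(t_j,t_{j-1}]$ for $1\le j\le M$ and $W=0$ elsewhere. In both, $v_j=\E[W^2;X>t_j]$ satisfies $v_{j+1}\ge4v_j$ for $j<M$, and $W^2\le nv_j$ on $\{X>t_j\}$.

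The centred variables $Z_j=\sqrt{n/v_j}\,(T-T_n)(t_j)$ therefore satisfy $1/2\le\E Z_j^2\le1$ and $\E Z_j^4\le4$. By H\"older's inequality, $\E(Z_j)_+\ge c_0:=2^{-7/2}$. Consider the decreasing set
\[
A=\Bigl\{G\colon\sum_{j=1}^M\sqrt{n/v_j}\,(T(t_j)-G(t_j))_+\ge c_0M/2\Bigr\}.
\]
The Paley--Zygmund inequality gives $\Prob(T_n\in A)\ge c_0^2/4$.

If $T_Q\in A$, let $\varphi=w\sum_jv_j^{-1/2}1\{x>t_j\}$, summed over those $j$ with $T_Q(t_j)<T(t_j)$. Then $P(\varphi^2)\le\sum_{i,j\le M}2^{-|i-j|}\le3M$. As $\varphi\ge0$, we have $\log P(e^{-\theta\varphi})\le-\theta P(\varphi)+\theta^2P(\varphi^2)/2$ for $\theta\ge0$. The entropy inequality now yields
\[
\frac{c_0M}{2\sqrt n}\le P(\varphi)-Q(\varphi)\le\sqrt{6M\re(Q\mid P)}.
\]
Hence $nI(A)\ge c_0^2M/24$.

(ii) Take $W=1\{X>1/2\}$ and $A=\{G\colon G\le T\}$, and let $N$ count the samples above $1/2$. By the ballot theorem \cite{Ta}, the counting function of $k$ independent uniform points in $[0,l]$ stays at or below the diagonal with probability $(1-k/l)_+$. Thus $\Prob(T_n\in A)=\E(1-2N/n)_+\le n^{-1/2}$.

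(iii) Every probability measure $Q$ carried by the graph of $w$ over $(0,1]$, including the empirical measure, satisfies
\[
1=\frac{T_Q(0)}{w(0)}+\int_0^1T_Q(t)\,d(1/w)(t).
\]
Since $1/w$ is strictly increasing, two such tails that are ordered must be equal. But $T_n$ has jumps, while $T_Q$ is continuous when $Q\ll P$.
\end{proof}

\end{document}
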